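\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6.5in,8.5in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}
\newcommand{\ete}{\epsilon_{\mathrm{te}}}
\newcommand{\ecut}{\tilde{\epsilon}}
\newcommand{\that}[1]{\widehat{\theta}^{#1}}
\newcommand{\gam}{\tilde{\gamma}}
\newcommand{\gmin}{\tilde{\gamma}_{\min}}
\newcommand{\gmax}{\tilde{\gamma}_{\max}}
\newcommand{\ph}{\tilde{\varphi}}
\newcommand{\phmin}{\varphi_{\min}}
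\newcommand{\phmax}{\varphi_{\max}}

\title{An elementary proof that adversarial training\\ can hurt robust accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clarysse, H\"orrmann and Yang showed that, with fewer samples than dimensions, adversarial training against attacks on the signal increases the robust error of a linear classifier. Their proof relies on bounds for the extreme singular values of Gaussian matrices. We give a short, self-contained proof without random matrices. The classifier is read off from the point of a convex hull that is nearest to the origin, and the norm of this point lies between the norms of the sample mean and of one projection of it. The resulting confidence interval is narrower than the original one. We also find that the printed theorem is false in two parameter ranges, concerning a cutoff in the error gap bound and large $\ell_1$-budgets. We give counterexamples in these ranges and prove the theorem, with its original constants, outside them.
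\end{abstract}

\section{Introduction}
\label{sec:intro}

Adversarial training fits a classifier to worst-case perturbations of its training data, with the aim of lowering the error on perturbed test data \cite{madry18}. Its cost in standard accuracy is well documented \cite{tsipras19,raghunathan20}. Clarysse, H\"orrmann and Yang \cite{CHY} discovered that it can also fail at its own aim. In a noiseless linear model with few samples, and for \emph{directed attacks} that weaken the signal, the robust error grows with the training budget. Their main theorem gives a formula for this error and a high-probability lower bound on its increase.

The proof in \cite{CHY} solves the max-margin problem in two stages, treats $\ell_1$-attacks by a further argument by contradiction, and bounds the margin of the noise coordinates through the extreme singular values of the data matrix. The last step is the deep one. It imports a theorem whose proof combines Gordon's comparison inequality with Gaussian concentration for Lipschitz functions \cite{DS01,vershynin}. Singular values control all linear combinations of the samples, whereas the margin only involves combinations whose weights sum to one. For these, much less is needed:
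\begin{center}
\emph{the margin lies between the norm of the sample mean and the norm of one projection of it.}
\end{center}
Both norms are scaled chi variables. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{CHY} using only the Cauchy--Schwarz inequality, the independence of a Gaussian sample mean from its residuals, and Markov's inequality.
\item The same argument gives a narrower interval for the margin, and a bound on the error gap that needs no cutoff.
\item We show that the printed statement requires two restrictions, and that neither can be relaxed.
\end{itemize}

\section{Robust classification}
\label{sec:robustness}

We recall the notions from \cite{CHY} that we need. A vector $\theta\in\R^d$ assigns the label $\sign(\theta^\top x)$ to the input $x$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\Phi$ is the standard normal distribution function.

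\paragraph{Robust error}
An adversary with budget $\epsilon$ may replace $x$ by any point of a set $T(x;\epsilon)$. For a test budget $\ete$ and a fresh sample $(x,y)$, the robust error is
\[
\Err(\theta;\ete)=\prob\Big(\min_{x'\in T(x;\ete)}y\,\theta^\top x'\le 0\Big).
\]
It does not change when $\theta$ is multiplied by a positive number.

\paragraph{Adversarial training}
Given samples $(x_i,y_i)_{i=1}^n$ and a training budget $\etr$, the robust max-margin estimator is
\begin{equation}
\label{eq:maxmargin}
\that{\etr}=\argmax_{\|\theta\|\le1}\ \min_{i\le n,\ x'\in T(x_i;\etr)}y_i\,\theta^\top x'.
\end{equation}
Standard training is the case $\etr=0$.

\section{Theoretical results}
\label{sec:theory}

We first fix the model and state the theorem. We then outline the proof and discuss the range in which the theorem is valid.

\subsection{Setting}

\paragraph{Data model}
Fix $r,\sigma>0$. Training and test samples are independent copies of $(x,y)$, where $y$ is uniform on $\{\pm1\}$, $x=(yr/2,\tilde x)$, and $\tilde x\sim\mathcal N(0,\sigma^2I_{d-1})$ is independent of $y$. The signed noise vectors $z_i=y_i\tilde x_i$ are then i.i.d.\ $\mathcal N(0,\sigma^2I_{d-1})$. Let $C$ be the convex hull of $z_1,\dots,z_n$, let $p$ be its point of least norm, and put $\gam=\|p\|$.

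\paragraph{Directed attacks}
The two perturbation sets of \cite{CHY} are
\begin{align}
T(x;\epsilon)&=\{x+\beta e_1:\ |\beta|\le\epsilon\},\label{eq:segment}\\
T(x;\epsilon)&=\{x+u:\ \|u\|_1\le\epsilon\}.\label{eq:l1}
\end{align}
The same type is used for training and testing.

\subsection{Main results}

For $0<\delta<1$ and $0\le\ete<r/2$, put $t=\sqrt{2\log(2/\delta)}$ and
\[
\gmin=\sigma\Big(\sqrt{\tfrac{d-1}{n}}-1-\tfrac{t}{\sqrt n}\Big),\qquad
\gmax=\sigma\Big(\sqrt{\tfrac{d-1}{n}}+1+\tfrac{t}{\sqrt n}\Big).
\]
Let $\ph,\phmin,\phmax$ be $\gam,\gmin,\gmax$ multiplied by $\sigma/(r/2-\ete)$, and let $\ecut=r/2-\phmax/\sqrt2$.\footnote{These are the definitions used in the proof in \cite[Appendix A.1]{CHY}. The main text there prints $\phmin,\phmax$ with one factor $\sigma$ missing, which makes no difference for $\sigma=1$.} Finally, set
\[
\rho=\frac{r/2}{\phmax},\qquad h(u)=ue^{-u^2/2}.
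\]
The function $h$ increases on $[0,1]$ and decreases on $[1,\infty)$. Let $\rho_*\approx1.325$ be the solution of $h(\rho_*)=h(1/\sqrt2)$ with $\rho_*>1$.

\begin{theorem}
\label{thm:main}
Let $d-1>n$ and $0\le\ete<r/2$, and consider the perturbations \eqref{eq:segment}. The following statements hold simultaneously for all $0\le\etr\le r/2$.
\begin{enumerate}
\item Almost surely $\ph>0$ and
\begin{equation}
\label{eq:error}
\Err(\that{\etr};\ete)=\Phi\Big(-\frac{r/2-\etr}{\ph}\Big).
\end{equation}
As $\ph$ does not depend on $\etr$, the robust error is strictly increasing in $\etr$.
\item With probability at least $1-\delta$ we have $\phmin<\ph<\phmax$. On this event, if $\phmin>0$, then
\begin{equation}
\label{eq:gapnew}
\Err(\that{\etr};\ete)-\Err(\that{0};\ete)\ \ge\ \min_{\varphi\in\{\phmin,\phmax\}}\Big[\Phi\Big(\frac{r/2}{\varphi}\Big)-\Phi\Big(\frac{r/2-\etr}{\varphi}\Big)\Big].
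\end{equation}
If in addition $\rho\notin(1/\sqrt2,\rho_*)$, then
\begin{equation}
\label{eq:gap}
\Err(\that{\etr};\ete)-\Err(\that{0};\ete)\ \ge\ \Phi\Big(\frac{r/2}{\phmin}\Big)-\Phi\Big(\frac{r/2-\min\{\etr,\ecut\}}{\phmin}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. Formula \eqref{eq:error}, the interval for $\ph$ and inequality \eqref{eq:gap} are the three conclusions of \cite[Theorem 3.1]{CHY}. Inequality \eqref{eq:gapnew} is an addition that is valid for every $\rho$. The condition on $\rho$ does not appear in \cite{CHY}, and we return to it in Section~\ref{sec:generality}.

The proof gives a narrower interval than the one stated. For example, take $d=1000$, $n=50$, $\sigma=1$ and $\delta=0.05$. Then $(\gmin,\gmax)\approx(3.09,5.85)$, whereas Lemma~\ref{lem:margin} places $\gam$ between approximately $3.97$ and $4.85$.

\subsection{Proof idea: a nearest point and a sample mean}

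A max-margin classifier points towards the point of least norm in the convex hull of the signed samples. Under the attack \eqref{eq:segment}, this hull is the product $[r/2-\etr,\,r/2+\etr]\times C$. Its point of least norm is therefore
\[
w=(r/2-\etr,\ p).
\]
Adversarial training thus shrinks the signal coordinate of the classifier and leaves its noise coordinates untouched. This gives \eqref{eq:error}.

It remains to estimate $\|p\|$. The sample mean $\bar z$ belongs to $C$, so it is at least as long as $p$. If $P$ projects out the residuals $z_i-\bar z$, then $P$ maps all of $C$ to the single point $P\bar z$. Hence
\begin{equation}
\label{eq:sandwich}
\|P\bar z\|\le\|p\|\le\|\bar z\|.
\end{equation}
For Gaussian samples, $P$ is independent of $\bar z$. The two outer terms are therefore lengths of Gaussian vectors, in dimensions $d-n$ and $d-1$.

\subsection{Generality of the results}
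\label{sec:generality}

\paragraph{Attacks in the $\ell_1$-ball}
An $\ell_1$-adversary spends its budget on the largest coordinate of the classifier. As long as this is the signal coordinate, nothing changes.

\begin{corollary}
\label{cor:l1}
For the perturbations \eqref{eq:l1}, the conclusions of Theorem~\ref{thm:main} hold for all budgets $0\le\etr\le r/2-\|p\|_\infty$. On the event of part 2, these include all budgets $0\le\etr\le r/2-\gmax$.
\end{corollary}

The $\ell_1$-statement in \cite{CHY} is printed without such a condition. However, its proof invokes $r>2\gmax$, and Corollary B.1 there assumes $\etr<r/2-\gmax$.

\paragraph{Both restrictions are needed}
The next result, proved in Appendix~\ref{sec:counter}, shows that the printed statements are false without the conditions on $\rho$ and on the $\ell_1$-budget.

\begin{proposition}
\label{prop:sharp}
Let $\sigma=1$, $\ete=0$ and $d-1>n$.
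\begin{enumerate}
\item Consider the perturbations \eqref{eq:segment}. Fix $n$, $\delta$ and any $\rho\in(1/\sqrt2,\rho_*)$. For all large $d$ there is an $r$ with this value of $\rho$ such that, with probability at least $1-\delta$, inequality \eqref{eq:gap} fails at $\etr=\ecut$.
\item Consider the perturbations \eqref{eq:l1}. Almost surely, formula \eqref{eq:error} fails for every $\etr\in(0,r/2)$ with $\etr>r/2-\|p\|_\infty$. Moreover, if $\gmin>0$ and $r$ is large, then with probability at least $1-\delta$ inequality \eqref{eq:gap} fails at $\etr=\ecut$.
\end{enumerate}
\end{proposition}

The first failure comes from a Gaussian density that is written with $e^{-x^2/\varphi^2}$ in place of $e^{-x^2/(2\varphi^2)}$ in \cite[Appendix A.1]{CHY}. Correcting it leads to the smaller cutoff $r/2-\phmax$, with which \eqref{eq:gap} holds for every $\rho$. Theorem~\ref{thm:main} shows that the original cutoff can nevertheless be kept outside a bounded window. Neither correction affects the finding of \cite{CHY} that adversarial training against \eqref{eq:segment} increases the robust error.

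\paragraph{Degenerate parameters}
The two remaining conditions only exclude degenerate cases. For $\etr>r/2$, the point of least norm stays at $(0,p)$ and the error stays at $1/2$; the proof in \cite{CHY} also excludes these budgets. For $\phmin<0$, the right side of \eqref{eq:gap} is nonpositive if $\ecut\ge0$, so the inequality is trivial. If $\ecut<0$, the right side is positive even at $\etr=0$, so the inequality is false.

\section{Related work}

We now describe where the ingredients come from. Each of them is proved in the appendix in the form that we use.

\paragraph{Adversarial training in the small sample regime}
The model, the theorem and the closed form of the estimator are due to \cite{CHY}, as is the idea of bounding the gap by monotonicity in $\ph$. That paper later appeared at ICLR 2023; our numbering and our comments refer to the arXiv version of March 2022. Its margin bounds use the singular value estimate \cite[Corollary 5.35]{vershynin}, which \eqref{eq:sandwich} replaces.

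\paragraph{Margins and convex hulls}
That the margin equals the distance to a convex hull is classical; see \cite{BB00} and \cite[Proposition 1]{RP}. In work on active learning, \c{T}ifrea, Clarysse and Yang \cite[Lemma C.1]{TCY} compute the maximum \emph{average} margin of Gaussian data as the norm of a Gaussian vector. This is the quantity on the right of \eqref{eq:sandwich}.

\paragraph{Gaussian simplices}
The left side of \eqref{eq:sandwich} is the distance from the origin to the affine hull of the $z_i$. Its law is known in stochastic geometry: Grote, Kabluchko and Th\"ale \cite[Theorem 2.7(a)]{GKT} derive it from a formula of Ruben and Miles. We obtain it from the textbook independence of mean and residuals. Our tail bound for chi variables is the usual Chernoff computation, as in \cite{DG03,LM00}. What we add is the observation that these facts suffice for the theorem of \cite{CHY}, together with its range of validity.

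\section{Future work}

Two questions remain. For $\ell_1$-budgets above $r/2-\|p\|_\infty$, the estimator is still given by a nearest point, but we have no closed form for its error. Further, \eqref{eq:sandwich} holds for arbitrary data, and its distributional analysis uses Gaussianity mainly to decouple $P$ from $\bar z$. A substitute for this independence could give equally short proofs for other noise distributions.

\appendix

\section{Theoretical statements for the linear model}
\label{sec:proofs}

We state two lemmas, deduce the theorem and the corollary, and then prove the lemmas. We abbreviate
\[
a=r/2,\qquad b=a-\etr,\qquad w=(b,p).
\]

\begin{lemma}
\label{lem:nearest}
Let $K$ be a nonempty compact convex set with $0\notin K$, and let $v_0$ be its point of least norm. Then $v_0^\top v\ge\|v_0\|^2$ for all $v\in K$. The maximum of $\min_{v\in K}\theta^\top v$ over $\|\theta\|\le1$ equals $\|v_0\|$ and is attained only at $\theta=v_0/\|v_0\|$.
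\end{lemma}

We apply this to the convex hull $K$ of the points $y_ix'$ with $i\le n$ and $x'\in T(x_i;\etr)$. Passing to the convex hull does not change the minimum of a linear function, so the maximizer in the lemma is $\that{\etr}$.

\begin{lemma}
\label{lem:margin}
Let $d-1>n$. Then $\gam>0$ almost surely, and with probability at least $1-\delta$,
\[
\sigma\,\frac{\sqrt{d-n}-t}{\sqrt n}<\gam<\sigma\,\frac{\sqrt{d-1}+t}{\sqrt n}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of 1.}
Since $y_ix_i=(a,z_i)$, we have $K=[b,a+\etr]\times C$. As $b\ge0$, its point of least norm is $w$, which is almost surely nonzero by Lemma~\ref{lem:margin}. Lemma~\ref{lem:nearest} gives $\that{\etr}=w/\|w\|$. Given the training data, a fresh sample satisfies
\begin{equation}
\label{eq:score}
\min_{x'\in T(x;\ete)}y\,w^\top x'=b(a-\ete)+p^\top(y\tilde x)\ \sim\ \mathcal N\big(b(a-\ete),\,\sigma^2\gam^2\big).
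\end{equation}
This is nonpositive with probability $\Phi\big(-b(a-\ete)/(\sigma\gam)\big)=\Phi(-b/\ph)$.

\paragraph{Proof of 2.}
Because $\sqrt{d-n}\ge\sqrt{d-1}-\sqrt n$, the event in Lemma~\ref{lem:margin} implies $\gmin<\gam<\gmax$, that is, $\phmin<\ph<\phmax$. For $0\le c\le a$ and $\varphi>0$, let
\[
G_c(\varphi)=\Phi(a/\varphi)-\Phi(c/\varphi),\qquad\text{so that}\qquad
G_c'(\varphi)=\frac{h(c/\varphi)-h(a/\varphi)}{\sqrt{2\pi}\,\varphi}.
\]
By part 1, the error gap equals $G_b(\ph)$. The ratio $h(c/\varphi)/h(a/\varphi)=(c/a)\,e^{(a^2-c^2)/(2\varphi^2)}$ is nonincreasing in $\varphi$. Hence $G_c'$ can change sign only from positive to negative. In particular, the minimum of $G_b$ on $[\phmin,\phmax]$ is attained at an endpoint, which proves \eqref{eq:gapnew}.

For \eqref{eq:gap}, take $c=a-\min\{\etr,\ecut\}=\max\{b,\phmax/\sqrt2\}$. If $\rho\le1/\sqrt2$, then $c\ge a$, and the right side of \eqref{eq:gap} is nonpositive while the gap is nonnegative. If $\rho\ge\rho_*$, then $c/\phmax\in[1/\sqrt2,\rho]$, and so
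\[
h(c/\phmax)\ge\min\{h(1/\sqrt2),h(\rho)\}=h(\rho)=h(a/\phmax).
\]
Thus $G_c'\ge0$ at $\phmax$, and therefore on all of $(0,\phmax]$. Since $b\le c$, we conclude that $G_b(\ph)\ge G_c(\ph)\ge G_c(\phmin)$. \qed

\medskip
With $1$ in place of both $1/\sqrt2$ and $\rho_*$, the last paragraph proves \eqref{eq:gap} with the cutoff $a-\phmax$ for every $\rho$.

\subsection{Proof of Corollary~\ref{cor:l1}}

Now $K=\{(a,q)+u:\ q\in C,\ \|u\|_1\le\etr\}$, and $w=(a,p)-\etr e_1$ belongs to $K$. The budget condition says that $\|w\|_\infty=b$. By Lemma~\ref{lem:nearest} applied to $C$, we have $p^\top q\ge\gam^2$ for $q\in C$. Hence every $v=(a,q)+u\in K$ satisfies
\[
w^\top v\ge ab+\gam^2-\etr b=\|w\|^2,
\]
and so $\|v\|\ge\|w\|$. Thus $w$ is again the point of least norm. The test attack lowers the score by $\ete\|w\|_\infty=\ete b$, so \eqref{eq:score} is unchanged too. The budget $0$ satisfies the condition whenever $\etr$ does, and the rest of the proof applies verbatim. The last claim follows from $\|p\|_\infty\le\gam<\gmax$. \qed

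\subsection{Proof of Lemma~\ref{lem:nearest}}

For $v\in K$, the function $s\mapsto\|v_0+s(v-v_0)\|^2$ on $[0,1]$ is smallest at $s=0$. Its derivative there, $2v_0^\top(v-v_0)$, is therefore nonnegative. This is the first claim, and it shows that $\theta=v_0/\|v_0\|$ achieves the value $\|v_0\|$. Any other $\theta$ in the unit ball achieves at most $\theta^\top v_0<\|v_0\|$, by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}

Let $\bar z=\frac1n\sum_iz_i$, and let $P$ be the orthogonal projection of $\R^{d-1}$ onto the orthogonal complement of the residuals $z_i-\bar z$. Then $Pz_i=P\bar z$ for every $i$, and hence $Pp=P\bar z$. Since also $\bar z\in C$,
\[
\|P\bar z\|\le\gam\le\|\bar z\|.
\]
The $z_i$ are almost surely linearly independent, so the residuals span a space of dimension $n-1$ and $P$ has rank $d-n$. The mean $\bar z\sim\mathcal N(0,\frac{\sigma^2}{n}I_{d-1})$ and the residuals are jointly Gaussian and uncorrelated, so $\bar z$ is independent of $P$. Write $\chi_k$ for the norm of a standard Gaussian vector in $\R^k$. Conditioning on $P$, we find
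\[
\|P\bar z\|\sim\frac{\sigma}{\sqrt n}\,\chi_{d-n},\qquad \|\bar z\|\sim\frac{\sigma}{\sqrt n}\,\chi_{d-1}.
\]
In particular, $\gam>0$ almost surely.

It remains to show that each of the events $\chi_k\ge\sqrt k+t$ and $\chi_k\le\sqrt k-t$ has probability at most $e^{-t^2/2}=\delta/2$. The second event is null if $t\ge\sqrt k$. Otherwise, write the threshold as $s\sqrt k$ with $s=1\pm t/\sqrt k>0$, and let $\lambda=(1-s^{-2})/2$. Then $\mathbb E\,e^{\lambda\chi_k^2}=(1-2\lambda)^{-k/2}=s^k$. As $\lambda$ has the sign of $s-1$, either event implies $\lambda\chi_k^2\ge\lambda ks^2=k(s^2-1)/2$. By Markov's inequality and $s\le e^{s-1}$, its probability is at most
\[
s^ke^{-k(s^2-1)/2}\le e^{-k(s-1)^2/2}=e^{-t^2/2}.
\]
A union bound over the lower tail of $\chi_{d-n}$ and the upper tail of $\chi_{d-1}$ finishes the proof. \qed

\section{Counterexamples to the unrestricted statement}
\label{sec:counter}

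Here we prove Proposition~\ref{prop:sharp}, which is not used in Appendix~\ref{sec:proofs}. With $\sigma=1$ and $\ete=0$, we have $\phmin=\gmin/a$ and $\phmax=\gmax/a$. Let $E$ be the event $\gmin<\gam<\gmax$, which has probability at least $1-\delta$.

\paragraph{Proof of 1.}
Choose $r=2a$ with $a^2=\rho\gmax$, so that $a/\phmax=\rho$. Then $\etr=\ecut$ lies in $(0,a)$, we have $b=\phmax/\sqrt2$, and \eqref{eq:gap} reads $G_b(\ph)\ge G_b(\phmin)$. The derivative $G_b'(s\phmax)$ has the sign of $h(1/(\sqrt2s))-h(\rho/s)$. This is negative at $s=1$, because $1/\sqrt2<\rho<\rho_*$. By continuity it is negative on an interval $[s_0,1]$, where $0<s_0<1$ depends only on $\rho$. For large $d$ we have $\phmin/\phmax>s_0$, so $G_b$ is strictly decreasing on $[\phmin,\phmax]$. On $E$ this gives $G_b(\ph)<G_b(\phmin)$.

\paragraph{Proof of 2.}
The two perturbation types coincide at $\etr=0$, so $\ph$ is the only value with which \eqref{eq:error} could hold. Let $0<\etr<a$, and let $K$ be as in the proof of Corollary~\ref{cor:l1}. All points of $K$ have first coordinate at least $b>0$, so Lemma~\ref{lem:nearest} applies. A unit vector $\theta$ with $\theta_1>0$ has error
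\begin{equation}
\label{eq:std}
\Err(\theta;0)=\Phi\Big(-a\theta_1\big/\sqrt{1-\theta_1^2}\Big),
\end{equation}
read as $0$ when $\theta_1=1$. This is strictly decreasing in $\theta_1$.

Suppose that $|p_j|>b$ for some $j$. For small $\eta>0$, the point $w+\eta e_1-\eta\sign(p_j)e_{j+1}$ lies in $K$, and its squared norm is
\[
\|w\|^2-2\eta(|p_j|-b)+2\eta^2<\|w\|^2.
\]
The point of least norm in $K$ is thus shorter than $w$, and its first coordinate is at least $b$. Hence $\that{\etr}_1>b/\|w\|$. By \eqref{eq:std}, the error of $\that{\etr}$ is strictly below that of $w$, which is the right side of \eqref{eq:error}.

For the last claim, fix $n,d,\delta$ with $\gmin>0$, set $\etr=\ecut=a-\gmax/(\sqrt2a)$, and let $a\to\infty$. The right side of \eqref{eq:gap} tends to $1-\Phi(\gmax/(\sqrt2\gmin))>0$. On the other hand, the unit vector $\theta=\that{\etr}$ has positive inner product with every point of $K$, including all points $(a,p)+u$ with $\|u\|_1\le\etr$. Since $\|\theta\|_\infty\ge1/\sqrt d$, on $E$ we obtain
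\[
0<a\theta_1+\gam-\etr\|\theta\|_\infty\le a\theta_1+\gmax-\etr/\sqrt d.
\]
So $a\theta_1\to\infty$ uniformly on $E$. By \eqref{eq:std}, the error of $\that{\etr}$ tends to $0$. This error bounds the left side of \eqref{eq:gap} from above, so \eqref{eq:gap} fails on $E$ for large $r$. \qed

\end{document}
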